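\documentclass[journal,onecolumn,10pt]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{R}{Remark}
\newtheorem{T}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{Asmp}{Assumption}

\begin{document}
\title{The Exact Class of Step Sizes for Distributed Subgradient-based Multi-agent Optimization without Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed projected subgradient algorithm is studied over time-varying graphs when neither the local constraint sets nor the optimal set is assumed to be bounded. The step sizes for which the agents reach consensus and their objective values converge to the optimal value, on every Lipschitz convex problem without a duality gap, are determined exactly. They must be vanishing and non-summable, and every final portion of a time window must carry a proportional share of the window's step sizes, up to constants. No monotonicity is assumed. The step sizes $k^{-\gamma}$ qualify for all $0<\gamma<1$, but the classical choice $1/k$ does not. Whenever the last condition fails, two agents on a complete graph can start at an optimal solution and produce unbounded objective values. It is also proved that the last condition is unnecessary for problems with a mild regularity property. These include all unconstrained problems, all problems with identical or polyhedral constraints, and all problems with a nonempty bounded optimal set.
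\end{abstract}

\section{Introduction}
\label{sec:intr}
In multi-agent optimization, a network of agents minimizes a sum of private convex functions over an intersection of private convex sets. In the basic method, each agent averages its neighbors' estimates, takes a subgradient step, and projects onto its own set. This paper asks which step sizes make that method work.

The unconstrained algorithm is analyzed in \cite{NedicUnconstr}. Ref. \cite{NedicConstr} proves convergence of the projected algorithm with square summable step sizes, for identical constraints or a complete graph, and \cite{LinSubgr} treats non-identical constraints on switching graphs. In \cite{MaiAbed}, the sets may be non-identical and unbounded, provided that they satisfy an error bound. Ref. \cite{Romao} obtains rates for a variant in which subgradients are also exchanged. Last-iterate rates for particular step sizes are given in \cite{WuLast}, for a common constraint set and a fixed undirected graph.

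Wang and Ren \cite{WangRen} (see also \cite{WangLinRenSong}) drop square summability and use arbitrary positive, vanishing and non-summable step sizes. They assume that the optimal set is nonempty and bounded and, in the constrained case, that the local sets are bounded. Ref. \cite{LiuQiuXie} obtains a similar result for a common constraint set, again with a bounded optimal set. Boundedness is what turns the convergence of a sub-sequence into that of the whole sequence in these works.

We remove the boundedness assumptions, and find that the answer then depends on a new property of the step sizes $\alpha(k)$. Let $S(s,t)=\sum_{k=s}^{t-1}\alpha(k)$. The property is that, for some constant $\Lambda\geq1$,
\begin{equation}\label{m:A}
\frac{1+S(s,T)}{T-s}\leq\Lambda\,\frac{1+S(t,T)}{T-t}\qquad\text{for all integers }0\leq s\leq t<T.
\end{equation}
It resembles the one-sided $A_1$ condition for weights \cite{Sawyer}. Our results go beyond the above works in three respects. First, Theorem \ref{Thm:reg} keeps all the step sizes of \cite{WangRen}, but allows unbounded constraints and an unbounded or empty optimal set, under a regularity property that is automatic in \cite{WangRen,LiuQiuXie}. Second, Theorem \ref{Thm:main} needs no regularity at all: the algorithm solves every problem without a duality gap if and only if the step sizes are vanishing, non-summable and satisfy (\ref{m:A}). Third, Theorem \ref{Thm:fail} shows that a violation of (\ref{m:A}), for example by $\alpha(k)=1/(k+1)$, can drive the agents from an optimal solution to arbitrarily large objective values.

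The convergence proofs compare the current estimate with earlier ones, as in \cite{ShamirZhang}. The idea of selecting the last visits to several objective levels and then using finite dimensionality appears in the work of Beretta, Cesari, Colomboni and Paudice \cite{Beretta}. They bound the gap between the last and the best iterate of the centralized method with a constant step size, by producing pairwise obtuse vectors. Here the earlier estimates are infeasible, possibly far from the feasible set, and the step sizes are irregular. We therefore use levels that also measure disagreement, and a different geometric argument. The counterexample reduces the algorithm to a penalty scheme of the kind studied in \cite{Attouch}, through the known relation between projections onto an epigraph and proximal steps \cite{BauschkeCase}.

\paragraph{Notations}
The Euclidean norm is $\|\cdot\|$, the distance from $x$ to a closed convex set $X$ is $d(x,X)$, and the projection onto $X$ is $P_X$. We write $a^{\top}$ for the transpose, $a_+=\max\{a,0\}$ and $\mathbb{N}^+=\{1,2,\dots\}$. Intervals of times consist of integers.

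\section{Preliminaries}
\label{sec:prel}
\subsection{Graph Theory}
Let $V=\{1,\dots,n\}$. A row stochastic matrix $A(k)=(a_{ij}(k))$ defines a directed graph $\mathcal{G}(k)$ on $V$, with an edge $(j,i)$ when $a_{ij}(k)>0$. A graph is strongly connected if every vertex can be reached from every other one. Given positive weights $q_i$ with sum one and $x=(x_1,\dots,x_n)\in(\mathbb{R}^m)^n$, let $\|x\|_q^2=\sum_iq_i\|x_i\|^2$. We identify $z\in\mathbb{R}^m$ with $(z,\dots,z)$ and let $A(k)$ act on the agent index. If $q^{\top}A(k)=q^{\top}$, Jensen's inequality gives
\begin{equation}\label{m:jensen}
\|A(k)x-z\|_q\leq\|x-z\|_q .
\end{equation}

\subsection{Convex Optimization}
We write $g\in\partial f(x)$ if $f(z)\geq f(x)+g^{\top}(z-x)$ for all $z$. The projection onto a closed convex set $X$ is non-expansive, and $e=x-P_X(x)$ satisfies $e^{\top}(P_X(x)-p)\geq0$ for $p\in X$. Taking $p=P_X(z)$, we get, for every $z\in\mathbb{R}^m$,
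\begin{equation}\label{m:proj}
\|P_X(x)-z\|^2\leq\|x-z\|^2-\|e\|^2+2\|e\|\,d(z,X).
\end{equation}
If a finite convex function on $\mathbb{R}^m$ has one nonempty bounded sublevel set, then all its sublevel sets are bounded \cite[Cor.~8.7.1]{Rockafellar}.

\section{Problem Statement}
\label{sec:prob}
The agents seek to solve
\begin{equation}\label{m:opt}
\text{minimize}\quad f(x)=\sum_{i=1}^nq_if_i(x)\qquad\text{subject to}\quad x\in X=\bigcap_{i=1}^nX_i
\end{equation}
by the algorithm
\begin{equation}\label{m:alg}
x_i(k+1)=P_{X_i}\big(v_i(k)-\alpha(k)g_i(k)\big),\qquad v_i(k)=\sum_{j=1}^na_{ij}(k)x_j(k),\qquad g_i(k)\in\partial f_i(v_i(k)).
\end{equation}
The networks are those of \cite{WangRen}. They include fixed strongly connected graphs and jointly strongly connected balanced graphs.

\begin{Asmp}\label{graph}
The matrices $A(k)$ are row stochastic with positive diagonals, and their positive entries are at least $\eta>0$. For some $B\in\mathbb{N}^+$, the union of any $B$ consecutive graphs $\mathcal{G}(k)$ is strongly connected. The weights $q_i$ are positive, sum to one, and satisfy $q^{\top}A(k)=q^{\top}$ for all $k$.
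\end{Asmp}

\begin{Asmp}\label{convex}
The sets $X_i\subseteq\mathbb{R}^m$ are closed and convex, and $X\neq\emptyset$. The functions $f_i:\mathbb{R}^m\to\mathbb{R}$ are convex and $G$-Lipschitz, with $G>0$. The value $f^\star=\inf_Xf$ is finite.
\end{Asmp}

The optimal set $X^\star$ may be unbounded or empty. It is enough for the $f_i$ to have subgradients, all bounded by $G$, on a convex set $C$ containing the sets $X_i$ and the initial estimates. Indeed, $\inf_{p\in C}\{f_i(p)+G\|x-p\|\}$ is then a convex $G$-Lipschitz function that agrees with $f_i$ on $C$ and retains those subgradients.

\begin{Asmp}\label{step}
The step sizes satisfy $\alpha(k)>0$, $\alpha(k)\to0$ and $\sum_k\alpha(k)=\infty$.
\end{Asmp}

We say that (\ref{m:alg}) \emph{solves} (\ref{m:opt}) if, for all initial estimates and all choices of subgradients,
\[
\lim_{k\to\infty}\|x_i(k)-x_j(k)\|=0\quad\text{and}\quad\lim_{k\to\infty}f(x_i(k))=f^\star,\qquad\forall i,j\in V.
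\]
In particular, $d(x_i(k),X_j)\to0$ for all $i,j$.

Let $F(z)=f(z)-f^\star$, and measure infeasibility by the convex function $r(z)=(\sum_iq_id(z,X_i)^2)^{1/2}$. The problem has \emph{no duality gap} if
\begin{equation}\label{m:gap}
\lim_{\rho\downarrow0}\ \inf\{f(z):r(z)\leq\rho\}=f^\star .
\end{equation}
Thus points with vanishing constraint violation cannot undercut the optimal value. The name reflects the standard identification of the left side with a Lagrange dual value, but only (\ref{m:gap}) itself is used below. Its analogue for bilevel problems is discussed in \cite{GiangTran}.

The problem is \emph{regular} if $d(z_k,X)\to0$ whenever $r(z_k)\to0$ and $\sup_kf(z_k)<\infty$. This is the regularity of \cite{BauschkeBorwein}, required only on sublevel sets of $f$. Since $f$ is Lipschitz, a regular problem has no duality gap.

\begin{R}\label{rm:reg}
The problem is regular if the sets $X_i$ are identical, and in particular if it is unconstrained. It is regular if they are polyhedral, since then $d(\cdot,X)$ is at most a constant times $r$ \cite{Hoffman}. It is also regular if $X$ is bounded or $X^\star$ is nonempty and bounded. In these two cases $r$ or $\max\{F,r\}$, respectively, has bounded sublevel sets. Hence the sequences in the definition are bounded, and their cluster points lie in $X$.
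\end{R}

\section{Main Results}
\label{sec:main}
We first prove two lemmas that serve both the regular and the general case. Define
\begin{gather*}
y(k)=\sum_iq_ix_i(k),\qquad F_k=F(y(k)),\qquad D_k=\|x(k)-y(k)\|_q,\\
V_k(z)=\|x(k)-z\|_q^2=\|y(k)-z\|^2+D_k^2,\qquad J(s,t)=\sum_{k=s}^{t-1}\big(\alpha(k)|F_k|+D_k^2\big).
\end{gather*}
Solving the problem means that $|F_k|+D_k\to0$. For $k\geq1$ we have $x_i(k)\in X_i$, and so $r(y(k))\leq D_k$.

\begin{Lm}\label{lm:basic}
Let Assumptions \ref{graph}--\ref{step} and (\ref{m:gap}) hold. There are $c\in(0,1)$ and nonnegative numbers $\epsilon_s\to0$ such that, for all $1\leq s\leq t$ and all $z\in\mathbb{R}^m$,
\begin{equation}\label{m:basic}
V_t(z)+cJ(s,t)\leq V_s(z)+\tfrac12D_s^2+\big(2F(z)+\epsilon_s\big)S(s,t)+2(t-s)r(z)^2 .
\end{equation}
Moreover, for each fixed $s$,
\begin{equation}\label{m:mean}
\lim_{T\to\infty}J(s,T)/S(s,T)=0 .
\end{equation}
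\end{Lm}
\noindent\textit{Proof:}
Let $e_i(k)=v_i(k)-\alpha(k)g_i(k)-x_i(k+1)$ and $E_k=\|e(k)\|_q$. By (\ref{m:jensen}), $\sum_iq_if_i(v_i(k))\geq f(y(k))-GD_k$. Combining (\ref{m:jensen}), (\ref{m:proj}), the subgradient inequality and $2E_kr(z)\leq\frac12E_k^2+2r(z)^2$, we obtain
\begin{equation}\label{m:one}
V_{k+1}(z)\leq V_k(z)-2\alpha(k)\big(F_k-F(z)\big)+2G\alpha(k)D_k+G^2\alpha(k)^2-\tfrac12E_k^2+2r(z)^2 .
\end{equation}

Next we use the standard mixing estimate (cf.\ \cite{NedicUnconstr}). Every product of $nB$ consecutive matrices has all entries at least $\eta^{nB}$. It therefore contracts the diameter of the estimates by a fixed factor, and it preserves their $q$-weighted average. Since $x(k+1)=A(k)x(k)-\alpha(k)g(k)-e(k)$, there are $\Gamma_0\geq1$ and $\beta\in(0,1)$ with
\[
D_k\leq\Gamma_0\beta^{k-s}D_s+\Gamma_0\sum_{j=s}^{k-1}\beta^{k-1-j}\big(G\alpha(j)+E_j\big),\qquad k\geq s.
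\]
With $\Gamma=2\Gamma_0^2/(1-\beta)^2$, Young's convolution inequality gives
\begin{equation}\label{m:mix}
\frac1\Gamma\sum_{k=s}^{t-1}D_k^2\leq D_s^2+\sum_{k=s}^{t-1}\big(G^2\alpha(k)^2+E_k^2\big).
\end{equation}

Now fix $\varepsilon>0$. By (\ref{m:gap}), there is $\rho>0$ such that $F\geq-\varepsilon$ wherever $r\leq\rho$. Take $p_0\in X$ with $F(p_0)\leq\varepsilon$. If $r(p)>\rho$ and $\theta=\rho/r(p)$, then $r(p_0+\theta(p-p_0))\leq\rho$, so $-\varepsilon\leq\varepsilon+\theta F(p)$. Hence $F\geq-\varepsilon-K_\varepsilon r$ everywhere, with $K_\varepsilon=2\varepsilon/\rho$. It follows that
\[
F_k\geq|F_k|-2\varepsilon-2K_\varepsilon D_k .
\]
Insert this in (\ref{m:one}), sum over $k\in[s,t)$, and use (\ref{m:mix}) together with
\[
(2G+4K_\varepsilon)\alpha(k)D_k\leq\frac{D_k^2}{4\Gamma}+\Gamma(2G+4K_\varepsilon)^2\alpha(k)^2 .
\]
This proves (\ref{m:basic}) with $c=1/(4\Gamma)$ and
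\[
\epsilon_s=\inf_{\varepsilon>0}\Big\{4\varepsilon+\big(2G^2+\Gamma(2G+4K_\varepsilon)^2\big)\sup_{k\geq s}\alpha(k)\Big\}\to0 .
\]

Finally, the upper limit of the ratio in (\ref{m:mean}) does not depend on $s$, because $\sum_k\alpha(k)=\infty$. By (\ref{m:basic}) it is at most $(2F(z)+\epsilon_s)/c$ for all $z\in X$ and $s\geq1$, so it is zero. $\square$

The second lemma is the geometric step, and it relies on finite dimensionality.

\begin{Lm}\label{lm:geo}
Let $T$ range over an infinite set of positive integers. For each $i\in\mathbb{N}^+$, let $c_i>0$ be a constant and let $u_i=u_i(T)\in\mathbb{R}^m\setminus\{0\}$ be defined for all large $T$. Then it is impossible that, for every triple $i\leq h<j$, the inequality
\begin{equation}\label{m:geo}
c_i\|u_i\|^2+2u_h^{\top}u_j\leq\|u_h\|^2+\tfrac14\|u_h\|\|u_j\|
\end{equation}
holds for all large $T$.
\end{Lm}
\noindent\textit{Proof:}
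Suppose that it does. By a diagonal argument, we may assume that $u_i/\|u_i\|$ converges as $T\to\infty$ for every $i$. Since the sphere is compact, there are indices $i_0<i_1<\cdots$ whose limit directions have pairwise inner products above $7/8$. Fix $p$. For large $T$ and $0\leq a\leq p$, (\ref{m:geo}) gives
\[
c_{i_0}\|u_{i_0}\|^2+\tfrac32\|u_{i_a}\|\|u_{i_{a+1}}\|\leq\|u_{i_a}\|^2 .
\]
Thus $\|u_{i_{a+1}}\|\leq\frac23\|u_{i_a}\|$, and $c_{i_0}\|u_{i_0}\|^2\leq\|u_{i_p}\|^2\leq(4/9)^p\|u_{i_0}\|^2$. As $p$ is arbitrary, this contradicts $c_{i_0}>0$. $\square$

\subsection{Regular Case}
For regular problems, Assumption \ref{step} is all that is needed. By Remark \ref{rm:reg}, the next theorem covers both the unconstrained and the constrained setting of \cite{WangRen}.

\begin{T}\label{Thm:reg}
Let Assumptions \ref{graph}--\ref{step} hold and let (\ref{m:opt}) be regular. Then (\ref{m:alg}) solves (\ref{m:opt}), and $d(x_i(k),X)\to0$ for all $i\in V$. If $X^\star$ is nonempty and bounded, then also $d(x_i(k),X^\star)\to0$.
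\end{T}
\noindent\textit{Proof:}
Let $U_k=\min_{z\in X}V_k(z)^{1/2}=(d(y(k),X)^2+D_k^2)^{1/2}$. Non-expansiveness gives $U_{k+1}\leq U_k+G\alpha(k)$. We first show that, for each $\delta>0$ and all sufficiently large $s<T$,
\begin{equation}\label{m:trap}
U_s\leq\delta\ \text{ and }\ F_k\leq1\text{ on }[s,T)\quad\Longrightarrow\quad U_k\leq2\delta\text{ on }[s,T].
\end{equation}
By regularity, there is $\rho\in(0,\delta/2]$ such that $r(z)\leq\rho$ and $F(z)\leq1$ imply $d(z,X)\leq\delta/2$. Fix an integer $N\geq2\delta^2/(c\rho^2)$. For large $s$ we have $U_k\leq2\delta$ on $[s,s+N]$. Also, (\ref{m:basic}) with $z=P_X(y(s))$, for which $F(z)\leq1+G\delta$, gives $c\sum_{k=s+1}^{s+N}D_k^2\leq2\delta^2$ for large $s$. So $D_k\leq\rho$ for some $k\in(s,s+N]$. If $k\geq T$ we are done. Otherwise $U_k\leq\delta$, and we repeat the argument from $k$. This proves (\ref{m:trap}).

By (\ref{m:mean}), there is a sequence of times $s\to\infty$ along which $|F_s|+D_s^2/\alpha(s)\to0$. By regularity, $U_s\to0$ along it.

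Suppose that $\limsup_kF_k>\varepsilon$ for some $\varepsilon\in(0,1)$. For each of the above times $s$, let $T$ be the first later time with $F_T>\varepsilon$, and pass to a sub-sequence on which the times $T$ are distinct. By (\ref{m:trap}), $\max_{k\in[s,T]}U_k\to0$. Put $\ell_i=\varepsilon(c/16)^i$. For fixed $i$ and large $T$, let $t_i$ be the last $k\in[s,T)$ with $F_k\leq\ell_i$, and set
\[
u_i=y(t_i)-y(T),\qquad z_i=P_X(y(t_i))=y(t_i)+o(1),\qquad S_i=S(t_i,T).
\]
Then $\|u_i\|\geq\varepsilon/(2G)$. Applying (\ref{m:basic}) on $[t_i,T]$ with $z=z_i$ gives $(1-o(1))\|u_i\|^2\leq(2\ell_i+o(1))S_i$. Hence $S_i$ is bounded away from zero, and for large $T$,
\begin{equation}\label{m:reggain}
J(t_i,T)\geq\ell_i\big(S_i-\alpha(t_i)\big)\geq\tfrac12\ell_iS_i\geq\tfrac16\|u_i\|^2 .
\end{equation}
For $h<j$, applying (\ref{m:basic}) on $[t_h,T]$ with $z=z_j$ gives
\[
2u_h^{\top}\big(z_j-y(T)\big)+cJ(t_h,T)\leq\|u_h\|^2+o(1)+\big(2\ell_j+o(1)\big)S_h .
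\]
By (\ref{m:reggain}) and $\ell_j\leq c\ell_h/16$, the last term is at most $\frac c2J(t_h,T)$ for large $T$. For $i\leq h$ we have $t_h\leq t_i$, so $J(t_h,T)\geq\frac16\|u_i\|^2$. Since $z_j-y(T)=u_j+o(1)$ and $\|u_h\|,\|u_j\|\geq\varepsilon/(2G)$, we obtain (\ref{m:geo}) with $c_i=c/12$. This contradicts Lemma \ref{lm:geo}.

Thus $\limsup_kF_k\leq0$. Now (\ref{m:trap}) gives $U_k\to0$, and $F_k\geq-GU_k$ gives $F_k\to0$. If $X^\star$ is nonempty and bounded, the estimates lie in a bounded sublevel set of $\max\{F,r\}$, and all their cluster points belong to $X^\star$. $\square$

\begin{R}
The theorems of \cite{WangRen} are worded as convergence to one point of $X^\star$. Under Assumption \ref{step} they have to be read as $d(x_i(k),X^\star)\to0$, as the following example shows. Let all agents have the set $[-1,1]^2$, the initial estimate $0$, and the objective
\[
|\zeta|+\frac{(\zeta_+)^2}{2+\xi}+\frac{((-\zeta)_+)^2}{2-\xi}
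\]
at $(\xi,\zeta)$. From $(\xi,0)$ with $|\xi|\leq3/4$, a step of size $a\leq1/2$ with subgradient $(0,-1)$ leads to $(\xi,a)$. A step of size $a/(1+2a/(2+\xi))$ then leads to $(\xi',0)$, where $a^3/18\leq\xi'-\xi\leq a^3$. The mirror-image pair of steps decreases $\xi$. With $a=(j+8)^{-1/3}$ in the $j$th pair, Assumption \ref{step} holds, and $\xi$ can be made to cross $[-1/2,1/2]$ infinitely often.
\end{R}

\subsection{General Case}
Without regularity, nearly agreeing estimates can be far from $X$, so their projections onto $X$ are no longer useful for comparison. We compare with the infeasible averages themselves. Condition (\ref{m:A}) is exactly what pays for their infeasibility.

\begin{T}\label{Thm:main}
For a sequence of positive step sizes, the following statements are equivalent.
\begin{enumerate}
\item[(a)] For all $n$ and $m$, every network satisfying Assumption \ref{graph}, and every problem satisfying Assumption \ref{convex} that has no duality gap, the algorithm (\ref{m:alg}) solves (\ref{m:opt}).
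\item[(b)] The step sizes satisfy Assumption \ref{step} and condition (\ref{m:A}).
\end{enumerate}
\end{T}

For a terminal time $T$ and $k<T$, write
\[
\bar S(k)=1+S(k,T),\qquad H(k)=|F_k|+\frac{(T-k)D_k^2}{\bar S(k)} .
\]
The two parts of $J$ are weighted differently, so they might be small at different times. The next lemma finds a single time at which both parts of $H$ are small.

\begin{Lm}\label{lm:gain}
Let Assumptions \ref{graph}--\ref{step}, (\ref{m:A}) and (\ref{m:gap}) hold. Let $s_0\geq1$ be such that $\alpha(k)\leq1$ and $\epsilon_k\leq1$ for $k\geq s_0$. For every $\ell>0$ there is $\omega(\ell)>0$ with the following property. If $s_0\leq s<T$, $\bar S(s)\geq27\Lambda$ and $J(s,T)\leq\omega(\ell)\bar S(s)$, then $H(j)\leq\ell$ for some $j\in(s,T)$.
\end{Lm}
\noindent\textit{Proof:}
Take $\omega=\delta^2/(720\Lambda^2)$, with $\delta\in(0,1]$ to be chosen. Working backward from $T$, split $(s,T)$ into an initial remainder and consecutive blocks $I_1,\dots,I_K$, numbered in time order. The step sizes sum to less than $1$ on the remainder, and to a number in $[1,2)$ on each block. Then $\bar S(s)\leq2K+3$, so $K\geq12\Lambda$ and $\bar S(s)\leq5K$.

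Let $\nu_p$ be the number of times in $I_p$, and let $\bar\nu_p=\max_{p'\geq p}\nu_{p'}$. Call $p$ \emph{long} if $\nu_p\geq\bar\nu_p/(6\Lambda)$. Consider a maximal run of indices on which $\bar\nu_p$ has a constant value $\bar\nu$. Its last block has length $\bar\nu$. Apply (\ref{m:A}) to the union of the blocks of the run and to this last block. It shows that the average block length in the run is at least $\bar\nu/(3\Lambda)$. No length in the run exceeds $\bar\nu$, so at least a fraction $1/(6\Lambda)$ of its indices are long.

Hence there are at least $K/(6\Lambda)-1\geq K/(12\Lambda)$ long indices $p<K$. For one of them, the contribution of $I_p\cup I_{p+1}$ to $J(s,T)$ is at most $120\Lambda\omega=\delta^2/(6\Lambda)$. Let $j$ minimize $D_k$ over $k\in I_p$. Then $\bar\nu_pD_j^2\leq6\Lambda\nu_pD_j^2\leq\delta^2$. Since $T-j\leq(K-p+1)\bar\nu_p$ and $\bar S(j)\geq K-p+1$, we get
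\[
H(j)\leq|F_j|+\delta^2 .
\]

The times $k\geq j$ with $S(j,k)<\delta$ lie in $I_p\cup I_{p+1}$, and their step sizes sum to at least $\delta$. So $|F_k|\leq\delta$ for one of them. As $k-j\leq2\bar\nu_p$, inequality (\ref{m:basic}) on $[j,k]$ with $z=y(j)$ gives
\[
\|y(k)-y(j)\|^2\leq\big(\tfrac32+4\bar\nu_p\big)D_j^2+\delta\big(2|F_j|+1\big)\leq7\delta+2\delta|F_j| .
\]
Therefore $|F_j|\leq\delta+G\sqrt{7\delta+2\delta|F_j|}$, which implies $|F_j|\leq2\delta+2G\sqrt{7\delta}+2G^2\delta$. Thus $H(j)\leq\ell$ if $\delta$ is small enough in terms of $\ell$ and $G$. $\square$

\medskip
\noindent\textit{Proof of Theorem \ref{Thm:main}:}
Assume (b). For $1\leq j\leq s<T$, condition (\ref{m:A}) says that $T-s\leq\Lambda\bar S(s)(T-j)/\bar S(j)$. So (\ref{m:basic}) with $z=y(j)$ yields
\begin{equation}\label{m:two}
\|y(T)-y(j)\|^2+D_T^2+cJ(s,T)\leq\|y(s)-y(j)\|^2+\tfrac32D_s^2+\big(2\Lambda H(j)+\epsilon_s\big)\bar S(s).
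\end{equation}
Taking $j=s$ and using $D_s^2\leq H(s)\bar S(s)$, we get
\begin{equation}\label{m:self}
\|y(T)-y(s)\|^2+D_T^2\leq\big(4\Lambda H(s)+\epsilon_s\big)\bar S(s).
\end{equation}

Suppose that $|F_T|+D_T\geq\varepsilon>0$ for infinitely many $T$, and let $T\to\infty$ through these times. Define the levels
\[
\ell_1=\min\Big\{\frac\varepsilon2,\ \frac{\varepsilon^2}{540\Lambda^2(G+1)^2}\Big\},\qquad\omega_i=\omega(\ell_i),\qquad\ell_{i+1}=\min\Big\{\ell_i,\ \frac{c\,\omega_i}{8\Lambda}\Big\}.
\]
Let $t_i$ be the last $k<T$ with $H(k)\leq\ell_i$. By (\ref{m:mean}), Lemma \ref{lm:gain} applies to any fixed $s\geq s_0$ once $T$ is large. Hence, for each $i$, the time $t_i$ exists for large $T$ and tends to infinity. Put $u_i=y(t_i)-y(T)$ and $\bar S_i=\bar S(t_i)$.

For large $T$, (\ref{m:self}) gives
\begin{equation}\label{m:ui}
\|u_i\|^2+D_T^2\leq5\Lambda\ell_1\bar S_i .
\end{equation}
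Also $G\|u_i\|+D_T\geq\varepsilon/2$, so $\bar S_i\geq27\Lambda$ by the choice of $\ell_1$. Since $H>\ell_i$ on $(t_i,T)$, Lemma \ref{lm:gain} implies
\begin{equation}\label{m:gain}
J(t_i,T)>\omega_i\bar S_i .
\end{equation}
Moreover $T-t_i\to\infty$, because $S(t_i,T)\geq26$ and the step sizes vanish. Therefore $D_{t_i}^2\leq\ell_i\bar S_i/(T-t_i)=o(\bar S_i)$.

Let $h<j$, so that $t_j\leq t_h$. Apply (\ref{m:two}) with the times $t_j$ and $t_h$. Its last two terms add up to at most $(c\,\omega_h/4+o(1))\bar S_h$. By (\ref{m:gain}), for large $T$,
\[
\|u_j\|^2+\tfrac c2J(t_h,T)\leq\|u_h-u_j\|^2 .
\]
In particular $u_h\neq0$. For $i\leq h$, (\ref{m:ui}) and (\ref{m:gain}) give $J(t_h,T)\geq J(t_i,T)\geq\omega_i\|u_i\|^2/(5\Lambda\ell_1)$. So (\ref{m:geo}) holds with $c_i=c\,\omega_i/(10\Lambda\ell_1)$, contradicting Lemma \ref{lm:geo}. This proves (a).

Conversely, assume (a). For two unconstrained agents on $\mathbb{R}$ with $a_{ij}=1/2$, $f_1(x)=x$ and $f_2(x)=-x$, we have $|x_1(k+1)-x_2(k+1)|=2\alpha(k)$. Hence $\alpha(k)\to0$. If the step sizes were summable, a single agent minimizing $|x|$ from $1+\sum_k\alpha(k)$ would stay in $[1,\infty)$. So Assumption \ref{step} holds. Condition (\ref{m:A}) then follows from Theorem \ref{Thm:fail} below. $\square$

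\begin{T}\label{Thm:fail}
Let the step sizes satisfy Assumption \ref{step} but not (\ref{m:A}). Let $n=2$, $m=5$ and $a_{ij}(k)=q_i=1/2$. There is a problem satisfying Assumption \ref{convex}, with no duality gap, with $f_1=f_2$ continuously differentiable and with $0\in X^\star$, such that the estimates started at $x_1(0)=x_2(0)=0$ satisfy $\limsup_kf(x_i(k))=\infty$ for $i=1,2$.
\end{T}
\noindent\textit{Proof:}
The problem is built in stages. Each stage uses one pair of windows on which (\ref{m:A}) fails badly. In the long window the objective pulls the estimates to a slightly infeasible place. In its final portion the step sizes are too small to resist the projections, which push the estimates uphill.

\textit{Step 1: The form of the problem.}
Let $\theta_p=2^{-p}$ and $\chi(a)=\sqrt{1+(a_+)^2}-1$. The function $\chi$ is convex, continuously differentiable and $1$-Lipschitz. It vanishes for $a\leq0$ and satisfies $\chi(a)\geq a-1$. Stage $p\in\mathbb{N}^+$ has parameters
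\begin{equation}\label{m:par}
1\leq l_p\leq L_p\leq Z_p,\qquad\mu_p,\lambda_p,\kappa_p,\varepsilon_p\in(0,\theta_p],\qquad\sigma_p=\frac{\theta_p}{L_p+Z_p},
\end{equation}
which will also satisfy $\sigma_{p+1}\leq\sigma_p$ and $\kappa_{p+1}\leq\kappa_p/2$. For $w=(w_0,w_1,w_2,w_3)\in\mathbb{R}^4$, define
\begin{align*}
h_p(w)&=\Big(\sigma_p\big(|w_1-L_p|+|w_2|+(Z_p-w_3)_+\big)-\varepsilon_pw_3\Big)_+,&\phi_p(w)&=\big(h_p(w)-\theta_p-w_0\big)_+,\\
\pi_p(w)&=\big(l_pw_1/L_p-w_2-\varepsilon_pw_3\big)_+,&\chi_p(w)&=\chi\big(\kappa_p(w_2-\varepsilon_pw_3)\big).
\end{align*}
The functions $\phi_p,\pi_p,\chi_p$ are nonnegative and convex, and they vanish at $0$. They are Lipschitz with constants $2$, $2$ and $2\kappa_p$. Put
\[
f(w)=w_0+\sum_p\chi_p(w),\qquad\Phi=\Big(\sum_p\big(\mu_p^2\phi_p^2+\lambda_p^2\pi_p^2\big)\Big)^{1/2},\qquad\psi=\tfrac12\Phi^2 .
\]
Then $f$ is convex, continuously differentiable and $3$-Lipschitz, and $\Phi$ is convex and Lipschitz. For $(w,\zeta)\in\mathbb{R}^5$, let
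\[
f_1(w,\zeta)=f_2(w,\zeta)=f(w),\qquad X_1=\{\zeta\geq\Phi(w)\},\qquad X_2=\{\zeta\leq-\Phi(w)\}.
\]
Along any sequence with $r\to0$ we have $\Phi\to0$, since $\Phi$ is Lipschitz. Hence $\liminf w_0\geq-\theta_p$ for every $p$, and $\liminf f\geq0$. As $0\in X$ and $f(0)=0$, the origin is optimal and there is no duality gap.

The projections of $(w,0)$ onto $X_1$ and $X_2$ are $(w',\pm\Phi(w'))$, where $w'$ minimizes $\frac12\|w'-w\|^2+\psi(w')$. So the two estimates are $(w(k),\pm\Phi(w(k)))$, where $w(0)=0$ and
\begin{equation}\label{m:fb}
w(k+1)=w(k)-\alpha(k)\nabla f(w(k))-b(k),\qquad b(k)\in\partial\psi(w(k+1)).
\end{equation}

\textit{Step 2: Bounds valid for all parameters.}
Let $\bar\alpha=\sup_k\alpha(k)$. We claim that
\begin{equation}\label{m:apriori}
\|w(k)\|\leq3S(0,k),\qquad w_3(k)\geq0,\qquad w_2(k)\geq-\bar\alpha,\qquad w_0(k)\geq-1-\bar\alpha/\mu_1^2 .
\end{equation}
The first bound holds because the map $w\mapsto w'$ is non-expansive and fixes $0$. The second holds because $f$ and $\psi$ are nonincreasing in $w_3$. For the third, $\psi$ is nonincreasing in $w_2$ on $\{w_2<0\}$, so $w_2(k+1)<0$ implies $b_2(k)\leq0$. Also $\partial f/\partial w_2$ lies in $[0,1]$ and vanishes when $w_2\leq0\leq w_3$, so the bound follows by induction. For the fourth, $b_0(k)\leq-\mu_1^2\phi_1(w(k+1))$. Thus $w_0(k+1)<-1-\bar\alpha/\mu_1^2$ would force $w_0(k+1)>w_0(k)$, and induction applies again.

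Let $\Psi_k=\alpha(k)f+\psi$ and $\Delta=\|w(k+1)-w(k)\|$. For any $z\in\mathbb{R}^4$, convexity and the Lipschitz bound give
\[
\big(\alpha(k)\nabla f(w(k))+b(k)\big)^{\top}\big(w(k+1)-z\big)\geq\Psi_k(w(k+1))-\Psi_k(z)-6\alpha(k)\Delta .
\]
Expanding $\|w(k)-z\|^2$ by (\ref{m:fb}) and using $12\alpha(k)\Delta-\Delta^2\leq36\alpha(k)^2$, we get
\begin{equation}\label{m:fejer}
\|w(k+1)-z\|^2\leq\|w(k)-z\|^2-2\big(\Psi_k(w(k+1))-\Psi_k(z)\big)+36\alpha(k)^2 .
\end{equation}

\textit{Step 3: The choice of stage $p$.}
Suppose that each stage $j<p$ has been fixed, together with a ball $W_j$ and a number $\delta_j>0$. We require
\begin{equation}\label{m:later}
\chi_p+\mu_p^2\phi_p^2+\lambda_p^2\pi_p^2\leq2^{-p}\delta_j^2\quad\text{on }W_j,\qquad j<p.
\end{equation}
This holds whenever $\mu_p,\lambda_p,\kappa_p$ are below a threshold determined by the earlier stages. Fix such a $\mu_p$. Fix also $C\geq1$ such that
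\begin{equation}\label{m:earlier}
h_j=\pi_j=\chi_j=0\quad\text{on }\{w_3\geq C(1+|w_1|+|w_2|)\},\qquad j<p.
\end{equation}
This is possible because each $\varepsilon_j$ is positive. From now on we omit the subscript $p$ on parameters.

Since (\ref{m:A}) fails, there is a sequence of triples $s\leq t<T$ along which, with
\[
N=T-s,\quad N'=T-t,\quad\tau=S(s,T),\quad\tau'=S(t,T),\quad Q=N'\tau/N,
\]
we have $Q/(1+\tau')\to\infty$. Then $\tau\to\infty$ and $N\to\infty$. Since $\alpha(k)\to0$, it follows that $\tau_2:=\sum_{k=s}^{T-1}\alpha(k)^2=o(\tau)$ and $\tau=o(N)$. The latter forces $N'\to\infty$. Therefore
\[
M=\min\big\{(Q/(1+\tau'))^{1/4},\ (\tau/\tau_2)^{1/2},\ (N')^{1/2}\big\}\to\infty .
\]
Set
\[
L^2=\tau/M,\qquad l^2=Q/M^3,\qquad\lambda^2=M/N',\qquad Z=3CL,\qquad\kappa=8p/l .
\]
These choices give
\begin{equation}\label{m:scales}
N\lambda^2l^2=L^2/M,\qquad\tau_2\leq L^2/M,\qquad1+\tau'\leq l^2/M,\qquad l\leq L/M,\qquad\lambda^2\leq1/M .
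\end{equation}
In particular $l\to\infty$ and $\lambda,\kappa,\sigma\to0$. Let $W_p$ be the ball about $0$ of radius $3S(0,T)+Z+L+1$, and let $\delta_p=\min\{1,\alpha(0),\dots,\alpha(T-1)\}$. Choose $\varepsilon\in(0,\theta]$ so that $\varepsilon|w_3|\leq\delta_p$ on $W_p$. All the requirements of Step 1 and (\ref{m:later}) are met far enough along the sequence of triples.

Below, $O(\cdot)$ and $o(\cdot)$ refer to this sequence. The constants depend only on $\bar\alpha$, $p$, $\mu$ and the earlier stages. The estimates are uniform over all later stages that obey the stated requirements. We may therefore complete stage $p$ by fixing one triple far enough along the sequence for Steps 4 and 5 to apply.

\textit{Step 4: The estimates approach an infeasible place.}
Consider the rays
\[
\mathcal{A}=\{(-\theta,L,0,a):a\geq Z\},\qquad\mathcal{B}=\{(0,0,0,a):a\geq Z\}.
\]
For $k\leq T$, the ball $W_p$ contains $w(k)$ and its projections onto both rays. By (\ref{m:earlier}) and $\theta_j\geq\theta$, the earlier stages contribute nothing on the rays. For $k<T$, the later stages contribute $O(\alpha(k)^2)$ to $\Psi_k$ on $W_p$, by (\ref{m:later}). Also $\phi_p=\chi_p=0$ on both rays, while $\pi_p\leq l$ on $\mathcal{A}$ and $\pi_p=0$ on $\mathcal{B}$. Hence, for $k<T$,
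\begin{equation}\label{m:upper}
\Psi_k\leq-\alpha(k)\theta+\tfrac12\lambda^2l^2+O(\alpha(k)^2)\ \text{ on }\mathcal{A}\cap W_p,\qquad\Psi_k\leq O(\alpha(k)^2)\ \text{ on }\mathcal{B}\cap W_p .
\end{equation}
For a lower bound, let $w\in W_p$ and $\xi=h_p(w)-\theta-w_0$. Then
\[
\Psi_k(w)\geq\alpha(k)w_0+\tfrac12\mu^2(\xi_+)^2\geq\alpha(k)\big(h_p(w)+|\xi|-\theta\big)-2\alpha(k)^2/\mu^2 .
\]
Moreover $\sigma d(w,\mathcal{A})\leq|w_0+\theta|+h_p(w)+\delta_p\leq2(h_p(w)+|\xi|)+\alpha(k)$. So
\begin{equation}\label{m:lower}
\Psi_k(w)\geq\alpha(k)\big(\tfrac12\sigma d(w,\mathcal{A})-\theta\big)-O(\alpha(k)^2).
\end{equation}
Let $d_k=d(w(k),\mathcal{A})$ and $\tilde d_k=d(w(k),\mathcal{B})$, so that $|d_k-\tilde d_k|\leq L+1$. From (\ref{m:fejer}), (\ref{m:upper}) and (\ref{m:lower}), for $k<T$,
\begin{align}
\tilde d_{k+1}^2&\leq\tilde d_k^2-\alpha(k)\big(\sigma d_{k+1}-O(1)\big),\label{m:dB}\\
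d_{k+1}^2&\leq d_k^2-\alpha(k)\sigma d_{k+1}+\lambda^2l^2+O(\alpha(k)^2).\label{m:dA}
\end{align}
By (\ref{m:dB}), $\tilde d_{k+1}\leq\tilde d_k$ unless $d_{k+1}=O(1/\sigma)=O(L)$. As $\tilde d_0=Z=O(L)$, we get $d_k=O(L)$ for all $k\leq T$.

By (\ref{m:scales}), the last two terms of (\ref{m:dA}) sum to $O(L^2/M)$ over $[s,T)$. Also $S(s,t)=\tau-\tau'=(1-o(1))ML^2$. Summing (\ref{m:dA}) over $[s,t)$ therefore gives a time $j\in(s,t]$ with $d_j=O(L/M)$. Summing it again from $j$ onward, we obtain
\begin{equation}\label{m:near}
\max_{k\in[t,T]}d_k=O(L/\sqrt M)=o(L).
\end{equation}

\textit{Step 5: The objective rises.}
By (\ref{m:near}), for $k\in[t,T]$ the point $w(k)$ lies in the interior of the region in (\ref{m:earlier}). Near such a point, move in the direction $u=(\sigma,0,1,0)$. No $\phi_j$ increases, because $h_j=0$ there for $j<p$ and $\sigma_j\leq\sigma$ for $j\geq p$. No $\pi_j$ increases, and $\frac12\pi_p^2$ has derivative $-\pi_p$. Hence $b(k)^{\top}u\leq-\lambda^2\pi_p(w(k+1))$ for $k\in[t,T)$. Also $\nabla f(w(k))^{\top}u\leq\sigma+\sum_{j\geq p}\kappa_j\leq\sigma+2\kappa$. Summing (\ref{m:fb}) gives
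\begin{equation}\label{m:push}
u^{\top}\big(w(T)-w(t)\big)\geq\lambda^2\sum_{k=t+1}^T\pi_p(w(k))-(\sigma+2\kappa)\tau' .
\end{equation}

Suppose that $w_2(k)\leq l/4$ for all $k\in[t,T]$. By (\ref{m:near}), $\pi_p(w(k))\geq(1-o(1))l-l/4-1\geq l/2$ at these times. By (\ref{m:scales}), the right side of (\ref{m:push}) is then at least $Ml/2-O(l/M)$. By (\ref{m:apriori}) and (\ref{m:near}), the left side is at most $l/4+\bar\alpha+o(1)$. This is impossible for large $M$.

So $w_2(k)>l/4$ for some $k\in[t,T]$. At that time $\chi_p(w(k))\geq\kappa(l/4-1)-1\geq2p-2$, and (\ref{m:apriori}) gives
\[
f(w(k))\geq2p-3-\bar\alpha/\mu_1^2 .
\]
Such a time exists for every $p$, which proves the theorem. $\square$

\begin{R}
For nonincreasing step sizes satisfying Assumption \ref{step}, condition (\ref{m:A}) is equivalent to
\begin{equation}\label{m:mono}
\sup_{k\geq1}\frac{\alpha(0)+\cdots+\alpha(k-1)}{k\,\alpha(k)}<\infty .
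\end{equation}
Indeed, (\ref{m:A}) with $(s,t,T)=(0,k,2k)$ gives $S(0,k)\leq2\Lambda(1+k\alpha(k))$, which implies (\ref{m:mono}) because $S(0,k)\to\infty$. The converse follows from $S(s,T)/(T-s)\leq S(0,T)/T$ and $\alpha(T)\leq S(t,T)/(T-t)$. Thus $\alpha(k)=(k+1)^{-\gamma}$ has property (a) of Theorem \ref{Thm:main} exactly when $0<\gamma<1$.
\end{R}

\begin{R}
Condition (\ref{m:A}) is independent of square summability. It holds for $\gamma=1/2$ and $\gamma=3/4$. It fails for $\gamma=1$, and for every nonincreasing sequence satisfying Assumption \ref{step} with $\liminf_k\alpha(k+1)/\alpha(k)=0$, however slowly that sequence vanishes. It is unaffected by perturbations with bounded partial sums. For example, it holds when $\alpha(k)=(k+1)^{-1/2}$ for even $k$ and $\alpha(k)=2^{-k}$ for odd $k$.
\end{R}

\section{Conclusions}
\label{sec:conclu}
We determined all step size sequences for which the distributed projected subgradient algorithm solves every Lipschitz convex problem without a duality gap. They are the vanishing, non-summable sequences that satisfy (\ref{m:A}), and the harmonic sequence is not among them. For regular problems, every vanishing and non-summable sequence works, with no boundedness of the constraints or of the optimal set. The proofs use finite dimensionality and do not give a convergence rate.

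\end{document}
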